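# The Cost of Separating Data Shaping from Garbage Collection

Claude

*Autonomous unpublished manuscript*

*Abstract*—For data written once to flash memory, wear is minimized by compression followed by endurance coding. A drive that holds changing data must also reclaim space by erasing blocks. We ask how much is lost when each page is shaped on its own and handed to a garbage collector, compared with arbitrary coding across pages. The model has noiseless cells programmed once per erasure, long pages and large blocks. Pages are overwritten with fresh i.i.d. data at the times of independent renewal processes. For fixed positive wear costs and a fraction $\delta$ of spare space, we show that the worst-case loss is a factor $\Theta(\log\log(1/\delta))$ in the following sense. For every small $\delta$ there is a workload on which a linear code across pages has write amplification at most 7, while every separated scheme needs $(1-o(1))\ln\ln(1/\delta)$, even with $\ln(1/\delta)$ times the spare space. Conversely, any scheme can be replaced by a separated one at the price of a factor $O(\log\log(1/\delta))$ in both wear and spare space. For memoryless updates with finitely many rates there is no loss, and we determine the minimum wear exactly.

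## I. INTRODUCTION

The cells of a NAND flash memory are programmed in *pages* but can be erased only in much larger *blocks*. Each program/erase cycle damages a cell by an amount that depends on the level it stores. An update is written to a fresh location, and the obsolete data occupies space until its block is erased. Any current data in that block must first be written again, a process called *garbage collection*. The lifetime of a drive therefore depends both on the wear caused by each write and on the number of writes per update, or *write amplification*.

*Data shaping* addresses the first quantity. Endurance codes for random data were introduced in [2]. Liu, Huang and Siegel [1] proved that optimal compression followed by optimal endurance coding is optimal for an i.i.d. source, and found the expansion factor that minimizes the total wear cost. The theory was developed further in [3] and extended to finite-state channels in [4]. These results concern data that is written once.

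The second quantity has been studied mainly for controllers that move intact pages. Greedy garbage collection was analyzed in [5] and proved optimal for uniform memoryless updates in [6]. The division of spare space between hot and cold data was optimized in [7], and worst-case algorithms were given in [8]. Codes that reprogram cells without erasing them, which we do not allow, were evaluated in [9]. The closest precedent for coding across pages is [10], where linear combinations reduce the number of erasures needed to carry out a prescribed permutation of pages.

In this paper, we ask whether the separation principle of [1] extends to a whole drive. That is, we compare the chain of compression, endurance coding and garbage collection with controllers that may store any function of the data. Section II describes the model, in which pages receive fresh data at the times of independent renewal processes, and shows that erasures may be assumed to be planned in advance. Section III-A shows that separation can fail by an unbounded factor, of order $\log\log(1/\delta)$ at spare space $\delta$. Section III-B proves that this order is the worst possible when the factor is applied to both write amplification and spare space. Section III-C shows that separation is exact for memoryless updates and gives the minimum total wear cost in that case.

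## II. INFORMATION-THEORETIC PRELIMINARIES

### A. Basic Model

The source is i.i.d. over a finite alphabet, with entropy $H>0$ bits per symbol. A cell has $v\ge2$ levels, with wear costs $0\le U_1\le\dots\le U_v$. Compression alone gives the expansion factor $f_0=H/\log_2v$.

The host keeps $n$ *pages* of $k$ source symbols each. Time proceeds in steps $t=0,1,\ldots$. An update replaces the current *version* of a page by $k$ fresh source symbols. A version born at step $t$ with lifetime $L$ is current at steps $t,\dots,t+L-1$ and *dies* at step $t+L$.

A *workload* divides the pages into finitely many classes, with a fraction $\gamma_c$ in class $c$. A class may be *static*, meaning that it is never updated. In any other class the lifetimes are i.i.d. positive integers with finite mean. The update processes of the pages are stationary and independent. We write $\beta\in(0,1]$ for the mean number of updates per page per step.

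A device with *spare space* $\delta>0$ has $M=(1+\delta+o(1))nkf_0$ cells. They form $N$ equal blocks, each divided into *physical pages* of $m$ cells. The *size* of a set of cells is their number divided by $kf_0$. Thus a compressed version has size 1, and the device has size $(1+\delta)n+o(n)$.

In each step the *controller* sees the updates, erases any blocks it chooses, and then programs any blank physical pages it chooses. Its actions may depend on all data and updates so far and on a random seed. The array at step 0 is set up at no cost. The decoder sees the current array, the seed and the update times so far, including the initial ages. Complexity is unrestricted.

The source, the costs, the workload and $\delta$ are fixed, while
$$n,m,N\to\infty,\qquad N=o(n),\qquad \log n=o(k).$$
We require the expected fraction of wrongly decoded pages to vanish, uniformly in $t$. The *total wear cost* and the *write amplification* of a controller are
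$$T=\limsup_{n}\limsup_{J}\frac{\mathbb E[\text{wear in steps }1,\dots,J]}{\beta nkJ},$$
$$W=\limsup_{n}\limsup_{J}\frac{\mathbb E[\text{size programmed in steps }1,\dots,J]}{\beta nJ}.$$
They are related by
$$U_1f_0W\le T\le U_vf_0W. \tag{1}$$
New versions are independent of the previous array, so Fano's inequality gives $W\ge1$.

### B. Separated Controllers

A controller is *separated* if it has two further properties.

1. Each cell, when programmed, is assigned to at most one current version.
2. Each page is decoded from the string of levels in the cells assigned to its current version, together with the seed and the update times.

This covers fixed- and variable-length shaping of individual pages, with any rule for placing, splitting and copying the codewords. There are at most $2\cdot2^{(1-\epsilon)kH}$ strings of size at most $1-\epsilon$. By the asymptotic equipartition property, a separated controller therefore satisfies the following.

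**(S)** At every step, all but an expected $o(n)$ of the current versions own cells of size at least $1-o(1)$.

We write $T^*(\delta)$ for the infimum of $T$ over all controllers, and $T_{\rm sep}(\delta)$ for the infimum over separated controllers.

Let $P$ be a distribution on the levels with $H(P)>0$. A *record* of a version is obtained by indexing the typical source sequences and mapping the index to a level sequence of type close to $P$. This is compression followed by endurance coding. A record has $(1+o(1))kH/H(P)$ cells, of average cost $\sum_iP_iU_i+o(1)$. Unless stated otherwise $P$ is uniform, so a record has size $1+o(1)$.

A *schedule* gives each non-static class a sequence of ages $0=a_0<a_1<\cdots$ with bounded gaps. If a version is current at age $a_j$, a record of it is written and kept through age $a_{j+1}-1$. Static pages have permanent records.

**Lemma 1.** *Suppose that a schedule occupies at most $(1-\epsilon)M$ cells on average, for a fixed $\epsilon>0$. Then some separated controller has $T$ and $W$ no larger than their mean values under the schedule.*

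*Proof:* Records written at the same step and expiring at the same step are packed into blocks of their own, which are erased on expiry. The number of such groups present at one time is bounded, so rounding to whole blocks costs $o(M)$ cells. If the records of a step do not fit, they are skipped. By the law of large numbers this has probability $o(1)$, and it affects decoding for a bounded number of steps. ∎

### C. Reduction to Planned Erasures

Each converse proof below examines $J$ consecutive steps, with $J$ fixed as $n\to\infty$, and lets $J\to\infty$ at the end. We choose the steps so that the expected size programmed (or, for Theorem 9, the expected wear) is asymptotically at most $J$ times its long-run average. We renumber them $1,\dots,J$.

Let $X(t)$ be the current versions and $Y_t$ the array after step $t$. Let $K$ consist of the seed and all update times. Let $\Pi$ specify which blocks are erased in which of the $J$ steps.

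**Lemma 2.** *On steps $0,\dots,J$, any controller can be replaced by one with the same expected wear and programmed size, for which $\Pi$ is a function of the seed and*
$$H(X(t)\mid Y_t,K)=o(nk),\qquad 0\le t\le J. \tag{2}$$
*If the original controller is separated, the new one also assigns cells to versions as it programs them, and it satisfies (S).*

*Proof:* See Appendix A. The argument uses Marton's sequential coupling [11], which was used causally in network converses in [12]. ∎

In the converse proofs we always make this replacement. We also stamp each physical page with the step at which it was programmed, using 0 for all steps before 1. The locations and stamps of any collection of physical pages in $Y_t$ can be described with $(M/m)\log_2(J+2)=o(nk)$ bits.

Let $Z[s,t]$ be the programmed physical pages that are present throughout steps $s,\dots,t$, with their locations, stamps and contents. Thus $Z[t,t]=Y_t$. Because erasures are planned, two facts hold.

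**(Z1)** $Z[s,t]$ is determined by the seed and by the updates and data through step $s$.

**(Z2)** Given the seed, $Z[s,t]$ is a function of $Z[s',t']$ whenever $[s',t']\subseteq[s,t]$.

## III. PERFORMANCE OF SEPARATED CONTROLLERS

### A. Gain from Coding Across Pages

A stored sum $x+y$ provides $y$ while a copy of $x$ is present, and provides $x$ once a copy of $y$ is present. One write can thus serve different versions at different times. The following construction repeats this effect over many time scales, using random coefficients as in network coding [13].

**Theorem 3.** *For every sufficiently small $\delta$ there is a workload with the following properties.*

*(a) Some controller with spare space $\delta$ has $W\le7$.*

*(b) Every separated controller with spare space at most $\delta\ln(1/\delta)$ has $W\ge(1-o(1))\ln\ln(1/\delta)$, where $o(1)$ refers to $\delta\to0$.*

*Proof:* Put $d=\lfloor\frac13\log_2(1/\delta)\rfloor$ and $b=\delta n/(2d^2)$. For $c=1,\dots,d$, the lifetime in class $c$ satisfies
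$$\Pr(L_c=2^j)=2^{-j-c-1},\qquad 0\le j<d.$$
With the remaining probability, which exceeds $1-2^{-c}$, it equals $2^{3d}$. Class $c$ has $b\,\mathbb E L_c$ pages, so it has $b$ births per step on average. These classes contain at most $bd8^d\le n/2$ pages. All other pages are static. We ignore roundings, which contribute $o(n)$.

*(a) The code.* Identify the compressed versions with elements of a prime field $\mathbb F$ of order $2^{kH+o(k)}$. Any element of $\mathbb F$ can be stored as a record of size $1+o(1)$. Call a version of a non-static page *young* if it is current and its age is less than $2^d$.

In every step, and for every *type* $r=1,\dots,2d$, we write $3b$ *coded records* and keep them for $2^r$ steps. The number of coded records present is
$$R=3b\sum_{r=1}^{2d}2^r\le6b4^d.$$
Let $\bar y\le bd2^d$ be the mean number of young versions. Designate $R-\bar y-b$ static pages as *fillers*. For large $d$ this number lies between 0 and $n/2$. The other static pages get permanent records.

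A coded record of type $r$ is a linear combination of all the fillers and of those young versions whose class $c$ and present age $a'$ satisfy
$$2^r\le2^{c+1}(a'+1). \tag{3}$$
The coefficients are independent and uniform in $\mathbb F$, and are part of the seed.

Each version also receives one *plain record*, at the step when it ceases to be young.

- If it dies at age $L=2^j<2^d$, this record is kept for $2^{c+1}L$ steps. By (3), it outlasts every coded record that involves the version.
- If it reaches age $2^d$, the record is kept until the version dies at age $2^{3d}$. It again outlasts those coded records, since $2^d+2^{2d}\le2^{3d}$.

Records are packed as in Lemma 1, and the initial array is put in steady state by simulating a past. On average $6bd+bd$ records are written per step, against $bd$ updates. Hence $W\le7$.

*Space.* The mean number of plain records of dead versions is
$$b\sum_{c=1}^d\sum_{j=0}^{d-1}2^{-j-c-1}\,2^{c+1+j}=bd^2.$$
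On average, the coded records outnumber the fillers and young versions by $b$. Every other current version has exactly one record. So the mean number of records is $n+b(d^2+1)$. This fits with a margin, because $\delta n=2bd^2$.

*Decoding.* Using the plain records, the decoder removes from the coded records all versions that are no longer young. There remain $R$ linear equations in the fillers and the young versions. We match each unknown to a distinct equation in which it appears.

For a young version of class $c$ and age $a$, let $j(a)=\lfloor\log_2(a+1)\rfloor$. Match the version to a record of type $r=j(a)+c\le2d$ written $\lfloor a/2\rfloor$ steps ago. Such a record is still present, since $\lfloor a/2\rfloor<2^r$. It was written when the version had age $a'=\lceil a/2\rceil$, and
$$2^r\le2^c(a+1)\le2^{c+1}(a'+1),$$
so it involves the version.

The type and the age of a record determine at most two pairs $(a,c)$. With probability $1-o(1)$, each pair accounts for at most $1.5b$ versions and there are at most $\bar y+b$ young versions in all. Then the young versions can be matched to distinct records, and enough records remain for the fillers, which appear in every equation.

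The square submatrix on the matched equations has a determinant that is a nonzero polynomial in the coefficients, of degree at most $n$. By the Schwartz–Zippel lemma it vanishes with probability at most $n/|\mathbb F|=o(1)$. This proves (a).

*(b)* For large $d$ we have $\delta\ln(1/\delta)\,n\le5bd^3$. By (S), the cells owned by dead versions have expected size at most $5bd^3+o(n)$ at every step. Put $z=\lceil\log_2(5d^3)\rceil$, and take $d\ge z+1$.

Consider a version of class $c$ born in steps $1,\dots,J-2^{3d}$, and an index $j<d$. Let $t$ be the step at which its age would be $2^j$, and put $\Delta=2^{j+c+1+z}$. Then
$$2^j+\Delta\le2^{j+c+z+2}\le2^{3d}.$$
If the version is current at step $t-1$, let $\xi$ be the size of its cells in $Z[t-1,t+\Delta-1]$. Otherwise let $\xi=0$.

Since erasures are planned, $\xi$ is known at step $t-1$. A version current at that step dies at step $t$ with conditional probability at least $2^{-j-c-1}$. If it does, these cells belong to a dead version for $\Delta$ steps. Each version dies only once, so summing over versions and indices gives
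$$2^z\,\mathbb E\sum\xi\le5bd^3J+o(n),\qquad\text{hence}\qquad \mathbb E\sum\xi\le bJ+o(n).$$

Now suppose that the version has lifetime $2^{3d}$. Apply (S) at step $t+\Delta-1$. Apart from an expected $o(n)$ exceptions, cells of size at least $1-\xi-o(1)$ were programmed for this version at ages in $[2^j,2^{j+c+z+2})$. These age ranges are disjoint as $j$ runs over the multiples of $c+z+2$, and there are at least $d/(c+z+2)$ such $j$. Dividing by the $bdJ$ expected updates and letting $J\to\infty$, we obtain
$$W\ge\sum_{c=1}^d\frac{1-2^{-c}}{c+z+2}-\frac1d\ge\ln\frac d{z+3}-1.$$
The right side is $(1-o(1))\ln\ln(1/\delta)$. ∎

### B. Upper Bound on the Gain

Fix any workload, and any controller with spare space $\delta\le1/100$ and write amplification $W<\infty$. We construct a schedule and show that it writes little more than the controller does. Put
$$\nu=\beta W/\delta,\qquad \ell_-=\lceil1/\nu\rceil,\qquad \ell_+=\lceil1/\beta\rceil,$$
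$$\Lambda=1+\ln\bigl(1+\ln(6\ell_+/\ell_-)\bigr).$$
Note that $\ell_-\le\ell_+$.

For a non-static class, let $h(a)=\Pr(L=a\mid L\ge a)$, with $h=1$ beyond the support. Set $a_0=0$ and $a_{j+1}=a_j+\ell_j$, where $\ell_j$ is the least integer $\ell\in[\ell_-,\ell_+]$ such that
$$\nu\sum_{x=1}^{\ell}h(a_j+x)(\ell-x+1)\ge1. \tag{4}$$
If there is none, set $\ell_j=\ell_+$ and call the gap *capped*. This rule balances the cost of a write against the cost of holding dead data, as in the classical inspection problem [14].

Suppose that a version is current at age $a_j$. Its record then outlives it by fewer than $1/\nu$ steps on average. If $\ell_j=\ell_-$, this holds because $\ell_--1<1/\nu$. Otherwise the mean is at most $\sum_{x<\ell_j}h(a_j+x)(\ell_j-x)$, and (4) fails for $\ell_j-1$.

Let $Q$ be the mean number of records per update. The schedule has write amplification $Q$, and its dead records have mean size at most
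$$\beta nQ/\nu=(Q/W)\,\delta n. \tag{5}$$
It remains to bound $Q$.

In the rest of this subsection, entropies are measured in units of $kH$ bits and computed for a given value of $K$. They are therefore random variables. Given $K$, the versions $X_i$ are independent with entropy 1, and the arrays are functions of them. For a function $Z$ of the versions and a set $D$ of versions, define
$$\rho_Z(D)=H(Z\mid X_{D^c}),\qquad \rho_Z(i\mid D)=\rho_Z(D\cup\{i\})-\rho_Z(D).$$
For $i\notin D$ we have
$$\rho_Z(i\mid D)=1-H(X_i\mid Z,X_{(D\cup\{i\})^c}).$$
This lies in $[0,1]$. It cannot increase when $D$ grows or when $Z$ is replaced by a function of $Z$. In particular, $\rho_Z$ is monotone and submodular, with $\rho_Z(\emptyset)=0$.

Let $D_t$ be the set of versions that have died by step $t$. We measure the garbage in the array by $G_t=\rho_{Y_t}(D_t)$. Then
$$G_t\le H(Y_t\mid X(t))=H(Y_t)-n+H(X(t)\mid Y_t).$$
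Since $H(Y_t)\le(1+\delta)n+o(n)$, equation (2) shows that $G=\max_tG_t$ satisfies
$$\mathbb EG\le\delta n+o(n). \tag{6}$$

A version $i$ born at step $t_i\ge1$ has the *intervals* $[t_i+a_j,\,t_i+a_{j+1}]$. Such an interval $I=[s,s']$ is *completed* if $s'\le J$ and $i$ is still current at step $s'$. Its *exposure* is
$$\chi(I)=\rho_{Z[I]}(i\mid D_{s'}),$$
except that $\chi(I)=1$ if the gap is capped. The exposure measures how much the physical pages that span $I$ depend on version $i$. The first lemma shows that a controller with little garbage has little exposure.

**Lemma 4.** *The sum over all completed intervals satisfies*
$$\mathbb E\sum_I\chi(I)\le2\beta WnJ+o(n).$$

*Proof:* Each page completes at most $J/\ell_+\le\beta J$ capped intervals. These contribute at most $\beta WnJ$.

Order the deaths by step, breaking ties by page index. For a version $i$ current at step $t-1$, let $D(i,t)$ be the set of versions whose deaths would precede a death of $i$ at step $t$. Let $I=[s,s']$ be the interval of $i$ with $s<t\le s'$. Provided that $s'\le J$, put
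$$\xi(i,t)=\rho_{Z[I]}(i\mid D(i,t)).$$

Expand $G_\tau$ as a sum of increments in the order of deaths. If $i$ dies at step $t$ and $t\le\tau\le s'$, its increment is at least $\xi(i,t)$ by (Z2). Hence
$$\sum_{\tau=1}^JG_\tau\ge\sum_{i,t}\mathbf 1\{i\text{ dies at }t\}\,(s'-t+1)\,\xi(i,t).$$

By (Z1), $\xi(i,t)$ depends only on the seed and on the update events that precede this one in our order. In expectation we may therefore replace the indicator by $h(t-t_i)$. If $I$ is completed and not capped, then $\xi(i,t)\ge\chi(I)$ for $s<t\le s'$, because $D(i,t)\subseteq D_{s'}$. By (4), the terms belonging to $I$ then add up to at least $\chi(I)/\nu$. By (6), these intervals contribute at most $\nu\delta nJ+o(n)=\beta WnJ+o(n)$ to the expected exposure. ∎

A version with little exposure just before and just after a given step must be stored, at that step, in short-lived physical pages. We count these with the weight
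$$\omega(x,y)=\frac1{x\,(1+\ln(1+y/x))},\qquad x,y>0.$$
It decreases in each argument, and it satisfies $\omega(2x,2y)=\omega(x,y)/2$ and $\omega(x,y)\le1/x$. For fixed $u$, the function $\omega(x,u-x)$ decreases on $(0,u)$ and has antiderivative $-\ln(1+\ln(u/x))$. Consequently
$$\sum_{\ell_-\le x<u}\omega(x,u-x)\le\Lambda\qquad\text{for }u\le6\ell_+. \tag{7}$$

Let $p$ be a physical page of size $|p|$, with stamp $s$, that is last present at step $s'\le J$. For $s\le t\le s'$, put
$$\omega_t(p)=\omega(t-s+\ell_-,\;s'-t+\ell_-)$$
if $s'-s<4\ell_+$. In all other cases put $\omega_t(p)=0$. By (7), $\sum_t\omega_t(p)\le\Lambda$.

**Lemma 5.** *Let $A$ be a set of versions current at step $t$. Suppose that each $i\in A$ has integers $x_i,y_i\in[\ell_-,2\ell_+]$ with $[t-x_i,t+y_i]\subseteq[1,J]$, and completed intervals $I_i^-\subseteq[t-x_i,t]$ and $I_i^+\subseteq[t,t+y_i]$. All of these may depend on $K$. Then*
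$$\mathbb E\sum_{i\in A}\omega(x_i,y_i)\bigl(1-\chi(I_i^-)-\chi(I_i^+)\bigr)\le4\,\mathbb E\sum_p|p|\,\omega_t(p)+4\beta Wn+o(n).$$
*The same holds if the arguments of $\omega$ are exchanged, both here and in the definition of $\omega_t$.*

*Proof:* For $0<z<1$, let $A_z=\{i\in A:\omega(x_i,y_i)>z\}$. Let $Y'$ consist of the physical pages of $Y_t$ with $\omega_t(p)\le z/4$.

Divide $A_z$ into groups according to the integer $r\ge0$ with $2^r\ell_-\le x_i<2^{r+1}\ell_-$. A nonempty group has $z<1/(2^r\ell_-)$. So the number $g(z)$ of nonempty groups satisfies
$$\int_0^1g(z)\,dz\le2/\ell_-\le2\nu.$$

Fix a group $B$, and let $x$ and $y$ be the largest $x_i$ and $y_i$ in it. If $i\in B$ attains $y$, then $x\le2x_i$, so $\omega(x,y)>z/2$. A physical page of $Y_t$ that lies in neither $Z^-=Z[t-x,t]$ nor $Z^+=Z[t,t+y]$ has $t-s<x$ and $s'-t<y$. Its weight is then at least $\omega(2x,2y)>z/4$. Thus $Y'$ is a function of $(Z^-,Z^+)$, and
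$$\rho_{Y'}(B)\le\rho_{Z^-}(B)+\rho_{Z^+}(B).$$
By submodularity and (Z2),
$$\rho_{Z^+}(B)\le\rho_{Z^+}(D_{t+y})+\sum_{i\in B}\rho_{Z^+}(i\mid D_{t+y})\le G+\sum_{i\in B}\chi(I_i^+).$$
The same argument with $D_t$ gives $\rho_{Z^-}(B)\le G+\sum_{i\in B}\chi(I_i^-)$.

On the other hand, the versions in $A_z$ are current, so
$$|A_z|\le\rho_{Y_t}(A_z)+H(X(t)\mid Y_t)\le H(Y_t\setminus Y')+\rho_{Y'}(A_z)+H(X(t)\mid Y_t).$$
Since $\rho_{Y'}$ is subadditive over the groups, we obtain
$$\sum_{i\in A_z}\bigl(1-\chi(I_i^-)-\chi(I_i^+)\bigr)\le H(Y_t\setminus Y')+2Gg(z)+H(X(t)\mid Y_t).$$
The first term on the right is at most $o(n)$ plus the expected size, given $K$, of the physical pages with $4\omega_t(p)>z$. Integrate over $z$, take expectations, and use (2), (6) and $\nu\delta=\beta W$. For the exchanged version, form the groups according to $y_i$. ∎

We now choose $x_i$ and $y_i$. Suppose that a version completes the intervals numbered $0,\dots,r-1$, and let $1\le j\le r-2$. At an age $a$ in interval $j$, take $I^-$ and $I^+$ to be intervals $j-1$ and $j+1$, with $x=a-a_{j-1}$ and $y=a_{j+2}-a$. The weights collected in interval $j$ are
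$$S_j=\sum_{a_j\le a<a_{j+1}}\omega(x,y),\qquad S_j'=\sum_{a_j<a\le a_{j+1}}\omega(y,x).$$
Both are at most $\Lambda$, by (7). An individual interval may collect very little, but a long sequence of intervals cannot.

**Lemma 6.** $\displaystyle\sum_{j=1}^{r-2}(S_j+S_j')\ge\frac{r-3}5-\Lambda.$

*Proof:* We may assume $r\ge3$. Let $u=\ell_{j-1}+\ell_j+\ell_{j+1}$ and $q_j=1+\ln(1+\ell_j/\ell_{j-1})$. Comparison with an integral gives
$$S_j\ge\ln\frac{1+\ln(u/\ell_{j-1})}{1+\ln(u/(\ell_{j-1}+\ell_j))}.$$
The numerator exceeds the denominator by $q_j-1$, and the denominator is at most $q_{j+1}$. Hence
$$S_j\ge\ln\frac{q_j+q_{j+1}-1}{q_{j+1}}=\frac12\ln\frac{q_j}{q_{j+1}}+\ln\frac{q_j+q_{j+1}-1}{\sqrt{q_jq_{j+1}}}.$$
The first terms telescope to at least $-\Lambda/2$. The second term is nonnegative, because $q_j,q_{j+1}\ge1$. If $\ell_j\ge\ell_{j-1}$, then $q_j-1\ge0.4\,q_j$, and the second term is at least $\ln(2\sqrt{0.4})>1/5$. Therefore
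$$\sum_jS_j\ge\tfrac15\#\{j:\ell_j\ge\ell_{j-1}\}-\Lambda/2.$$
Reversing time gives
$$\sum_jS_j'\ge\tfrac15\#\{j:\ell_j\ge\ell_{j+1}\}-\Lambda/2.$$
Each of the $r-3$ pairs of consecutive indices in $\{1,\dots,r-2\}$ contributes to at least one of the two counts. ∎

**Theorem 7.** *Let $\delta\le1/100$ and $\lambda=\ln\ln(1/\delta)$. For any workload of Section II-A, suppose that some controller has write amplification $W$ with spare space $\delta$. Then, with any spare space of at least $400\lambda\delta$, some separated controller has write amplification at most $400\lambda W$.*

*Proof:* If $W>1/\delta$, use the schedule with constant gap $\lceil\delta/\beta\rceil$. Its dead records have mean size less than $\delta n$. The mean lifetime of a newly written version is at most $1/\beta$, so its write amplification is at most $1+1/\delta\le2W$.

Now let $W\le1/\delta$. Then $\ell_+/\ell_-\le2/\delta^2$, which gives $\Lambda\le3\lambda$. Sum Lemma 5 over $t$. Each exposure appears with total weight at most $2\Lambda$. Each programmed physical page has total weight at most $\Lambda$, and these pages have expected total size at most $\beta WnJ+2n$. With Lemma 4, we get
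$$\mathbb E\sum_{\text{versions}}\sum_jS_j\le(4\Lambda+4\Lambda+4)\beta WnJ+8\Lambda n+o(n).$$
The same bound holds for $S_j'$.

An expected $\beta nJ$ versions are born in steps $1,\dots,J$. As $J\to\infty$, their mean number of completed intervals tends to $Q-1$. Lemma 6 therefore gives
$$\frac{Q-4}5-\Lambda\le24\Lambda W.$$
Hence $Q\le129\Lambda W\le387\lambda W$. The theorem follows from (5) and Lemma 1. ∎

**Corollary 8.** *Suppose that $U_1>0$. Let $\Gamma(\delta)$ be the infimum of the numbers $\Gamma\ge1$ such that $T_{\rm sep}(\Gamma\delta)\le\Gamma\,T^*(\delta)$ for every workload of Section II-A. Then*
$$\Gamma(\delta)=\Theta\bigl(\log\log(1/\delta)\bigr)\qquad\text{as }\delta\to0,$$
*with constants that depend only on $U_v/U_1$.*

*Proof:* By (1) and Theorem 7, the value $\Gamma=400(U_v/U_1)\lambda$ has the stated property. By (1) and Theorem 3, any $\Gamma\le\ln(1/\delta)$ with this property is at least $(1-o(1))\,U_1\lambda/(7U_v)$. ∎

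### C. Separation Theorem for Memoryless Updates

In the workload of Theorem 3, the risk that a version dies depends on its age. Differences in update rate alone do not produce a coding gain.

For $r>0$, let $\mu(r)$ be the positive root of $\sum_i2^{-\mu(U_i+r)}=1$. This is the exponent of [1, Theorem 8] with all costs raised by $r$. Modified costs were also used in [3], to handle a rate constraint.

**Theorem 9.** *Suppose that in each step every page of class $c$ is updated independently with probability $1-\theta_c\in(0,1)$. Then, for every $\delta>0$,*
$$T^*(\delta)=T_{\rm sep}(\delta)=\frac1\beta\,\sup_{\nu>0}\Bigl\{H\sum_c\gamma_c(1-\theta_c)\,\pi_c(\nu)-\nu(1+\delta)f_0\Bigr\}, \tag{8}$$
*where*
$$\pi_c(\nu)=\min_{a\in\{1,2,\ldots\}}\frac1{\mu(\nu a)\,(1-\theta_c^{\,a})}.$$

*Proof:* See Appendix B. ∎

**Remark 1.** Here $\nu$ is the price of occupying one cell for one step. At this price, class $c$ is rewritten every $a$ steps, where $a$ attains $\pi_c(\nu)$. Its levels have distribution $P_i=2^{-\mu(\nu a)(U_i+\nu a)}$, and its expansion factor is $H/H(P)$. The best expansion factor thus depends on the update rate and on the spare space.

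**Example 1.** Take a uniform quaternary source, costs $[1,2,3,4]$, $\delta=0.28$, and one class with $\theta\to1$. With expansion factor $f$, the schedule that fills the device writes $1/(1-e^{-x})$ records per update, where $x/(1-e^{-x})=1.28/f$. The value $f\approx1.196$ is optimal for a single write [1], but here it gives $T\approx16.5$. The value $f=1.01$ gives $T\approx6.0$.

## IV. CONCLUSION

We compared separate shaping and garbage collection with arbitrary coding, for pages that receive fresh data at independent renewal times. Separation is optimal when the updates are memoryless. For general lifetimes and positive costs, its worst-case price in wear and spare space is a factor $\Theta(\log\log(1/\delta))$.

The gain in Theorem 3 appears only at extremely small $\delta$, and its decoder reads many records to recover one page. We have not optimized the constants. The exact minimum wear for general lifetimes remains open, and our results do not cover correlated updates or reprogramming without erasure.

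## APPENDIX A
## PROOF OF LEMMA 2

*Proof:* List the input of the controller as $n(J+2)$ *trials*, in the following order.

1. For each page, its update times through step 0.
2. For each page, the contents of its versions through step 0.
3. For each step $1,\dots,J$ and each page, whether it is updated and, if so, the new version.

Given the earlier trials, the law of a trial depends only on the earlier trials of the same page.

The new controller first draws the old seed and $\Pi$ from their joint law, independently of the real input. It then builds a fictitious input, one trial at a time. Each fictitious trial is drawn from its conditional law given $\Pi$, the old seed and the earlier fictitious trials. If the real and fictitious trials of that page have agreed so far, the draw is maximally coupled with the real trial. Otherwise it is made independently. The construction is causal, and all the randomness it uses belongs to the new seed.

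The new controller runs the old one on the fictitious input. The old seed, the fictitious input and $\Pi$ have their original joint law. So the erasures follow $\Pi$ almost surely, and the wear and programmed size keep their distributions.

Let $I_j$ be the mutual information between trial $j$ and $\Pi$, given the old seed and the earlier trials, under the original law. While a page agrees, its next real trial has the law that the fictitious trial would have without conditioning on $\Pi$. By Pinsker's inequality, trial $j$ is the first disagreement of its page with probability at most $\sqrt{I_j}$. The chain rule gives $\sum_jI_j\le H(\Pi)\le NJ$. By the Cauchy–Schwarz inequality, the expected number of pages that ever disagree is at most
$$\sqrt{n(J+2)NJ}=o(n).$$

By the order of the trials, the fictitious update times through step 0 are a function of $K$. Those in steps $1,\dots,J$ can be described with $nJ$ bits. Given these bits, $Y_t$ and $K$, the old decoder recovers all but an expected $o(n)$ of the real pages. Fano's inequality, applied to each page, gives (2).

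If the old controller is separated, keep its assignment of a cell whenever the page has agreed up to the time of programming, and leave the cell unassigned otherwise. Property (S) holds for the fictitious run, and only $o(n)$ pages disagree in expectation. So (S) holds for the real versions. ∎

## APPENDIX B
## PROOF OF THEOREM 9

*Proof:* Write $\sigma=(1+\delta)f_0$. Nonnegativity of divergence gives
$$H(P)\le\mu(r)\Bigl(\sum_iP_iU_i+r\Bigr), \tag{9}$$
with equality for $P_i=2^{-\mu(r)(U_i+r)}$.

*Achievability.* With constant gap $a$, a page of class $c$ is written $(1-\theta_c)/(1-\theta_c^a)$ times per step on average. With level distribution $P$, its wear per step plus $\nu$ times its mean number of occupied cells is asymptotically
$$kH\,\frac{1-\theta_c}{1-\theta_c^a}\cdot\frac{\sum_iP_iU_i+\nu a}{H(P)}.$$
By (9), the minimum over $a$ and $P$ is $kH(1-\theta_c)\pi_c(\nu)$.

Allow each class to be split into finitely many parts with different $(a,P)$. Let $F(\sigma')$ be the infimum of the wear per step, divided by $nk$, among such schedules that occupy at most $\sigma'nk$ cells on average. The function $F$ is convex and nonincreasing. It is finite for $\sigma'\ge f_0$, as is seen by taking $a=1$ and $P$ uniform. Hence it is continuous at $\sigma$, and Lemma 1 gives $\beta T_{\rm sep}(\delta)\le F(\sigma)$.

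Take a supporting line of $F$ at $\sigma$, with slope $-\nu\le0$. If $\nu>0$, it gives
$$F(\sigma)+\nu\sigma\le H\sum_c\gamma_c(1-\theta_c)\pi_c(\nu).$$
If the slope is zero, then $F(\sigma)$ is at most this right side for every $\nu>0$, and we let $\nu\downarrow0$. In both cases $T_{\rm sep}(\delta)$ is at most the right side of (8).

*Converse.* Entropies are now in bits and are conditioned on $K$ in the usual averaged sense. Fix $\nu>0$, and number the classes so that $\theta_1\ge\dots\ge\theta_C$. Let $V_c$ consist of all versions of the classes $1,\dots,c-1$, and let $X_c(s)$ be the versions of class $c$ current at step $s$. For $s\le\tau$, put
$$R_c(s,\tau)=I(X_c(s);Z[s,\tau]\mid V_c,K).$$

We first show that stored information decays:
$$I(X_c(s);Z[s-1,\tau]\mid V_c,K)\le\theta_cR_c(s-1,\tau). \tag{10}$$
The argument is the chain-rule proof of Shearer's inequality [15]. For a fixed value of $K$, expand $I(X_c(s-1);Z[s-1,\tau]\mid V_c)$ page by page. Versions born at step $s$ contribute nothing to the left side of (10). Since the versions are independent, the information about the surviving ones is at most the sum of their terms in this expansion. By (Z1), those terms do not depend on the updates of step $s$. Each page survives with probability $\theta_c$, which proves (10).

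Let $B_{s,s'}$ be the physical pages programmed at step $s\ge1$ and last present at step $s'\le J$. For $s\le\tau\le s'$, put
$$\eta_c(s,s',\tau)=H\bigl(B_{s,s'}\mid (B_{s,t})_{t>s'},\,Z[s-1,\tau],\,V_c,\,K\bigr).$$
This is nonincreasing in $c$ and, by (Z2), nondecreasing in $\tau$. The variable $Z[s,\tau]$ consists of $Z[s-1,\tau]$ and the $B_{s,s'}$ with $s'\ge\tau$. Also, $X_c(s)$ is part of $V_{c+1}$. So the chain rule and (10) give
$$R_c(s,\tau)\le\theta_cR_c(s-1,\tau)+\sum_{s'\ge\tau}(\eta_c-\eta_{c+1})(s,s',\tau).$$
We have $R_c(0,\tau)\le\gamma_cnkH$, while (2) gives $R_c(\tau,\tau)\ge\gamma_cnkH-o(nk)$. Therefore
$$\gamma_cnkH(1-\theta_c^\tau)\le\sum_{1\le s\le\tau\le s'}\theta_c^{\tau-s}(\eta_c-\eta_{c+1})(s,s',\tau)+o(nk). \tag{11}$$

Put $w_c(j)=\pi_c(\nu)(1-\theta_c)\theta_c^j$. We claim that every nondecreasing sequence of classes $c(0),\dots,c(a-1)$ satisfies
$$\sum_{j<a}w_{c(j)}(j)\le\max_c\sum_{j<a}w_c(j)\le\frac1{\mu(\nu a)}. \tag{12}$$
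Consider two adjacent constant runs, with classes $c<c'$. The ratio $w_{c'}(j)/w_c(j)$ is nonincreasing in $j$. So it is at least 1 throughout the first run, or at most 1 throughout the second. In either case the runs can be merged without decreasing the sum. Repeating this gives the first inequality. The second follows from the definition of $\pi_c$.

Fix $s\le s'$ and put $a=s'-s+1$. For $0\le z<H(B_{s,s'}\mid K)$, let $c_z(j)$ be the largest $c\le C$ with $\eta_c(s,s',s+j)>z$, or 1 if there is none. This is nondecreasing in $j$. The set of $z$ with $c_z(j)=c$ has measure at least $(\eta_c-\eta_{c+1})(s,s',s+j)$. Integrating (12) over $z$ yields
$$\sum_{j<a}\sum_cw_c(j)\,(\eta_c-\eta_{c+1})(s,s',s+j)\le\frac{H(B_{s,s'}\mid K)}{\mu(\nu a)}. \tag{13}$$
Condition on the locations of $B_{s,s'}$, at a cost of $o(nk)$ bits, and apply (9) to each cell. The right side of (13) is then at most
$$\mathbb E\bigl[\text{wear of }B_{s,s'}+\nu a\cdot(\text{number of cells of }B_{s,s'})\bigr]+o(nk).$$
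Summed over $s$ and $s'$, the second terms total at most $\nu MJ$, because at most $M$ cells are present at each step.

Multiply (11) by $\pi_c(\nu)(1-\theta_c)$, sum over $c$ and $1\le\tau\le J$, and use (13). Divide by $nkJ$, let $n\to\infty$, and then let $J\to\infty$. The result is
$$H\sum_c\gamma_c(1-\theta_c)\pi_c(\nu)\le\beta T+\nu\sigma$$
for every controller and every $\nu>0$. This completes the proof of (8). ∎
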